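# A Sharp Distortion Threshold for Accelerating Sparse Coding via Matrix Factorization

Claude

*Autonomous unpublished manuscript*

## Abstract

Trained networks can compute sparse codes with far fewer layers than the iterative soft thresholding algorithm (ISTA). Moreau and Bruna explained this by a factorization of the Gram matrix: a rotation makes it almost diagonal, leaves a positive residual, and hardly deforms the $\ell_1$ ball.

We ask how much deformation the resulting splitting scheme needs in order to beat ISTA by more than a constant factor. For every overcomplete dictionary there is a sharp threshold, equal to the smallest ratio $\|v\|_1/\|v\|_2$ on its null space. As the regularization $\lambda$ tends to zero, rotations below the threshold need $\Theta(1/\lambda)$ layers to outperform the best linear encoder. Above the threshold, a fixed number of layers drives the relative error to zero. For well-conditioned redundant dictionaries we also construct networks whose depth is bounded independently of both $\lambda$ and the dimension. Consequently, small rotations improve the ISTA bound on Gaussian dictionaries by at most a constant factor, while large ones accelerate even the Fourier dictionaries that were proposed as adversarial.

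## 1 Introduction

Sparse representations in redundant dictionaries are a standard tool of statistics and signal processing. Given an input $x\in\mathbb R^n$ and a dictionary $D\in\mathbb R^{n\times m}$ of rank $n<m$, the code is a solution of the LASSO (Tibshirani, 1996):
$$z^*\in\arg\min_z F(z),\qquad F(z)=\tfrac12\|x-Dz\|^2+\lambda\|z\|_1 .\tag{1}$$
The error of ISTA after $k$ iterations is $O(1/k)$ (Beck & Teboulle, 2009). For small $\lambda$ the optimal cost is of order $\lambda$, so this bound calls for $1/\lambda$ iterations to reach a fixed relative accuracy. Indeed, ISTA fits the input quickly and then drifts slowly along the null space of $D$ (Daubechies et al., 2008). Continuation methods avoid the drift by varying $\lambda$ (Xiao & Zhang, 2013).

Gregor & LeCun (2010) obtained large speedups by unfolding ISTA and training its weights, a method known as LISTA. To explain them, Moreau & Bruna (2016) wrote the Gram matrix as $D^{\mathsf T}D=A^{\mathsf T}SA-R$, with $A$ unitary, $S$ diagonal and $R\succ0$, and performed the proximal step in the basis $A$. Their bound improves on that of ISTA when $R$ is small and $A$ almost preserves the $\ell_1$ norm. They proposed Fourier dictionaries as a case where this is impossible, and later studied rotations close to the identity for Gaussian dictionaries (Moreau & Bruna, 2017).

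Subsequent theory has mostly considered other architectures. Chen et al. (2018) and Liu et al. (2019) prove linear rates of sparse recovery when the thresholds are free parameters. Ablin et al. (2019) show that the limiting layer of a convergent LISTA network is an ISTA step with a learned step size. In the factorized scheme, each threshold is tied to a step size, and the steps are capped by $R\succ0$. To our knowledge, no earlier result determines the depth this scheme needs as a function of the deformation it is allowed.

This paper addresses the following question: *how much must the rotations deform the $\ell_1$ ball for the scheme to gain more than a constant factor over ISTA?* The answer is the spherical section constant of the null space, a quantity known from compressed sensing (Kashin & Temlyakov, 2007; Tang & Nehorai, 2011). Below it, a network of depth $K$ stays within $O(K\lambda)$ of a linear map. Above it, the null space can serve as the hidden layer of another network, which reads the input from the residual $x-Dz$.

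Section 2 states the threshold theorem and quantitative bounds on both sides of it. Section 3 applies them to Gaussian, Fourier and wavelet dictionaries. The constructions and the remaining proofs are in the appendices.

## 2 Accelerating Sparse Coding with Distorting Factorizations

### 2.1 Admissible Splitting and Distortion

We write $\|\cdot\|$ for the Euclidean and operator norms. Let $B=D^{\mathsf T}D$, let $\mu$ be its smallest nonzero eigenvalue, and let $y=D^\dagger x$. The null space $N=\ker D$ has dimension $p=m-n$, and $P$ is the orthogonal projection onto it. Soft thresholding $h_\theta(t)=\operatorname{sign}(t)(|t|-\theta)_+$ acts coordinatewise, with one threshold per coordinate.

Let $A_k$ be orthogonal, $S_k$ positive diagonal, and $T_k=S_k^{-1}$. The scheme of Moreau and Bruna, whose unfolded version is called FacNet, is
$$z_{k+1}=A_k^{\mathsf T}h_{\lambda T_k}\big(A_kz_k+T_kA_kD^{\mathsf T}(x-Dz_k)\big),\qquad z_0=0.\tag{2}$$
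The parameters may depend on $D$, $\lambda$ and the input distribution, but not on $x$. We call the network *admissible* if it satisfies the hypothesis of their convergence theorem at every layer:
$$R_k=A_k^{\mathsf T}S_kA_k-B\succ0,\quad\text{equivalently}\quad\|T_k^{1/2}A_kD^{\mathsf T}\|<1.\tag{3}$$
Our lower bounds only use $R_k\succeq0$.

The *distortion* of an orthogonal matrix with rows $a_i$ is
$$\kappa(A)=\max_{z\ne0}\frac{\|z\|_1}{\|Az\|_1}=\max_i\|a_i\|_1\in[1,\sqrt m].$$
The commutation error $\delta_A(z)=\lambda(\|Az\|_1-\|z\|_1)$ of Moreau and Bruna satisfies $\delta_A(a_i)=\lambda(1-\|a_i\|_1)$. A bound on $|\delta_A|/\lambda$ over the unit sphere therefore bounds $\kappa(A)$. Also, $\kappa(A)\le1+\sqrt m\,\|A-I\|$.

For the dictionary, and for $\kappa\ge1$, define
$$\kappa_*=\min_{v\in N\setminus\{0\}}\frac{\|v\|_1}{\|v\|},\qquad \mu_\kappa=\min\big\{\|Da\|^2:\ \|a\|=1,\ \|a\|_1\le\kappa\big\}.$$
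Here $\sqrt{\mu_\kappa}$ is the constrained minimal singular value of Tang & Nehorai (2011). It is positive exactly when $\kappa<\kappa_*$. In that case, distinguishing whether or not $\|v\|_1\le\kappa\|v\|$ gives
$$\|v\|\le\|v\|_1/\kappa+\|Dv\|/\sqrt{\mu_\kappa}\qquad\text{for all }v\in\mathbb R^m.\tag{4}$$

### 2.2 Depth Analysis

We first show that a shallow network of low distortion is almost linear.

**Proposition 2.1.** *Let $1\le\kappa<\kappa_*$. Consider an admissible network of depth $K$ in which at most $b$ of the $Km$ rows have $\ell_1$ norm larger than $\kappa$. There is a subspace $H$ of dimension at most $n+2b$ such that, for all $x$,*
$$\operatorname{dist}(z_K,H)\le 2K\lambda\sqrt m/\mu_\kappa .$$
*If $b=0$, there is a matrix $L$ such that $\|z_K-Lx\|$ obeys the same bound for all $x$.*

*Proof.* Call a row ordinary if its $\ell_1$ norm is at most $\kappa$, and exceptional otherwise. With $M_k=A_k^{\mathsf T}S_kA_k$, the iteration reads
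$$M_k(z_{k+1}-z_k)=D^{\mathsf T}x-Bz_k-\lambda A_k^{\mathsf T}\xi_k,\qquad \xi_k\in[-1,1]^m .$$
This recursion is linear in $(x,\xi_0,\dots,\xi_{K-1})$. Let $\tilde\xi_k$ be $\xi_k$ with its exceptional entries set to zero, and let $\tilde z_k$ solve the recursion with data $(0,\tilde\xi_0,\dots,\tilde\xi_{K-1})$. Then $z_K-\tilde z_K$ lies in a fixed subspace $H_0$ of dimension at most $n+b$. It equals $Lx$ if $b=0$.

Put $\Delta_k=\tilde z_{k+1}-\tilde z_k$, and let $d_k$ be the norm of its projection onto the span of the ordinary rows of $A_k$. The entry of $S_k$ belonging to an ordinary row $a$ is $a^{\mathsf T}M_ka\ge\|Da\|^2\ge\mu_\kappa$. Since $B\preceq M_k$,
$$\begin{aligned}\|D\tilde z_{k+1}\|^2-\|D\tilde z_k\|^2&\le2\Delta_k^{\mathsf T}B\tilde z_k+\Delta_k^{\mathsf T}M_k\Delta_k\\&=-\Delta_k^{\mathsf T}M_k\Delta_k-2\lambda\tilde\xi_k^{\mathsf T}A_k\Delta_k\le-\mu_\kappa d_k^2+2\lambda\sqrt m\,d_k .\end{aligned}$$
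Summing gives $\mu_\kappa\sum d_k^2\le2\lambda\sqrt m\sum d_k$. By Cauchy–Schwarz, $\sum d_k\le2K\lambda\sqrt m/\mu_\kappa$. Take for $H$ the span of $H_0$ and the exceptional rows. ∎

Now let $x$ be random, with bounded support spanning $\mathbb R^n$. Let $\phi(x)=\min\{\|z\|_1:Dz=x\}$ be the basis pursuit value. Since $\phi(x)\le\|z\|_1+\sqrt{m/\mu}\,\|x-Dz\|$ for every $z$,
$$\phi(x)-\frac{\lambda m}{2\mu}\le\frac{F(z^*)}{\lambda}\le\phi(x).\tag{5}$$
It is thus natural to measure errors in units of $\lambda$. Let $K(\kappa,\lambda,\varepsilon)$ be the least depth of an admissible network with $\kappa(A_k)\le\kappa$ for all $k$ and
$$\mathbb E\,[F(z_K)-F(z^*)]\le\varepsilon\lambda .$$
In these units, the limiting error of the best linear encoder is
$$\varepsilon_{\rm lin}=\min_{DL=I}\mathbb E\|Lx\|_1-\mathbb E\,\phi(x).$$

**Theorem 2.2 (distortion threshold).**

1. *If $1\le\kappa<\kappa_*$ and $0<\varepsilon<\varepsilon_{\rm lin}$, then $K(\kappa,\lambda,\varepsilon)=\Theta(1/\lambda)$ as $\lambda\to0$.*
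2. *There is $K_0=2^{O(nm)}$, depending only on $n$ and $m$, such that for every $\kappa>\kappa_*$ and every $\varepsilon>0$ we have $K(\kappa,\lambda,\varepsilon)\le K_0$ for all sufficiently small $\lambda$.*

**Remarks:** The depth $K_0$ depends neither on the accuracy nor on the distance to the threshold. The condition $\varepsilon_{\rm lin}>0$ is mild. For example, suppose the atoms $De_i$ are pairwise non-parallel unit vectors, and the support of $x$ contains a nonzero multiple of each. The only basis pursuit solution for $De_i$ is $e_i$. By continuity, $\varepsilon_{\rm lin}=0$ would then force $LD=I_m$, which is impossible.

The next two theorems track the dimension. Both use the scale $\lambda\sqrt m\,r$, where $r$ is the norm of the code. This is the order of the penalty for a code with a fixed fraction of nonzero entries of comparable size.

**Theorem 2.3 (lower bound).** *Let $x=Dw$, where $w$ is random with $\|w\|_0\le s$, $\|w\|=r$ and $\mathbb E\,ww^{\mathsf T}=(r^2/m)I$. Every network as in Proposition 2.1, with $K\ge1$, satisfies*
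$$\mathbb E\,[F(z_K)-F(z^*)]\ge\lambda\kappa r\left(\frac{p-2b}{m}-\frac{2\sqrt s}{\kappa}-\frac{3K\lambda\sqrt m}{\mu_\kappa r}\right).$$

For the upper bound we drop the constraint on the distortion. Let $\nu=\min_iP_{ii}$, which is positive when every atom lies in the span of the others.

**Theorem 2.4 (dimension-free acceleration).** *Assume $\nu>0$, and let $0<\varepsilon\le1/2$ and $r>0$. For suitable absolute constants $c,C>0$, put*
$$K_1=C\nu^{-2}\varepsilon^{-4}\log^2\frac1{\nu\varepsilon},\qquad \ell_0=c\,\varepsilon^2\nu^3K_1^{-6}.$$
*For every $\lambda>0$ there is an admissible network such that*
$$F(z_K)-F(z^*)\le\varepsilon\lambda\sqrt m\,r\qquad\text{for all $x$ with }\|z^*\|\le r .$$
*Its depth is at most $K_1$ if $\lambda\sqrt m\le\ell_0\mu r$, and at most $\lceil\|B\|/(\mu\varepsilon\ell_0)\rceil$ otherwise.*

*Moreover, for each $\gamma\in(0,1]$ there is $\ell_1=\ell_1(\gamma,\varepsilon,\nu)>0$ such that, if $\lambda\sqrt m\le\ell_1\mu r$, depth at most $K_1$ can be achieved with $\|R_k\|\le\gamma\|B\|$ for all $k$.*

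### 2.3 Interpretation

#### 2.3.1 Why the null space sets the threshold

By (3), a row $a$ with step $t$ must satisfy $t\|Da\|^2<1$. Its threshold is $\lambda t$, so a nonlinear effect of order one requires $\|Da\|=O(\sqrt\lambda)$. Such a row is almost a null vector, and its $\ell_1$ norm is at least $\kappa_*-o(1)$.

An exact null vector receives no gradient. In particular, if every $A_k$ diagonalizes $B$ exactly, then $Pz_k=0$ for all $k$. However, the signal $t(Da)^{\mathsf T}(x-Dz)$ is linear in $Da$, while the constraint is quadratic. With $t$ of order $1/\lambda$, tilting a null vector by $O(\lambda)$ lets it read any linear function of the residual, while $t\|Da\|^2\to0$. Both constructions rest on this observation.

#### 2.3.2 Near diagonalization and small distortion

Moreau and Bruna balance two requirements, a small residual and a small deformation. For small $\lambda$ they play very different roles. The first is compatible with bounded depth, by Theorem 2.4. The second rules it out as soon as the distortion is held below $\kappa_*$.

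Basis pursuit recovers every vector with fewer than $\kappa_*^2/4$ nonzero entries (see Tang & Nehorai, 2011). So the stronger this recovery guarantee, the more a fast admissible network must deform the $\ell_1$ ball.

## 3 Gaussian and Structured Dictionaries

We now consider families used in the experiments of Moreau and Bruna. In this section $m\to\infty$, the ratio $n/m$ has a limit in $(0,1)$, and the constants $c,C>0$ depend only on that limit.

**Gaussian dictionary.** Let the atoms be independent and uniform on the unit sphere.

**Corollary 3.1.** *With probability tending to one over $D$, the following hold for all $\lambda>0$ and all input distributions of Theorem 2.3 with $s\le cm$.*

1. *Suppose an admissible network has depth $1\le K\le cr/(\lambda\sqrt m)$, and all but $cm$ of its rows have $\ell_1$ norm at most $c\sqrt m$. Then $\mathbb E[F(z_K)-F(z^*)]\ge c\lambda\sqrt m\,r$.*
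2. *For every $\varepsilon\in(0,1/2]$, some admissible network of depth at most $C\varepsilon^{-C}$ has $F(z_K)-F(z^*)\le\varepsilon\lambda\sqrt m\,r$ almost surely.*

At $\lambda=cr/(K\sqrt m)$, the first part gives an error of at least $c^2r^2/K$. This matches the ISTA bound up to a constant, and it covers all rotations with $\|A_k-I\|\le c/2$. To gain more than a constant factor, a network needs $\Omega(m)$ rows whose $\ell_1$ norm has the largest possible order.

**Fourier dictionary.** We use the real form of the adversarial dictionary. Its rows are $\sqrt{2/n}\cos(2\pi ft/m)$ and $\sqrt{2/n}\sin(2\pi ft/m)$, $t=1,\dots,m$, where $f$ ranges over any $n/2$ integers in $(0,m/2)$.

**Corollary 3.2.** *For every choice of frequencies and every $\lambda$, the guarantee of Theorem 2.4 holds at depth $C\varepsilon^{-C}$. Moreover, $\kappa_*=o(\sqrt m)$.*

Fourier dictionaries can therefore be accelerated, and their threshold is of smaller order than the Gaussian one.

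**Wavelet dictionary.** If $q$ atoms are linearly dependent, then $\kappa_*\le\sqrt q$. In the one-dimensional translation-invariant Haar dictionary, $(1,1,-1,-1)$ is a combination of three shifts of $(1,-1)$. Hence $\kappa_*\le2$ for every signal length.

## 4 Conclusions

The depth of unitary proximal splitting has a phase transition in the distortion of its rotations, located exactly at the spherical section constant of the null space. This is consistent with the bounds of Moreau and Bruna, which concern constants gained in the first iterations. Larger gains exist within the same scheme, but they require a deformation of the $\ell_1$ ball that is nearly maximal for Gaussian dictionaries.

Our upper bounds are existence results with large constants, and we do not claim that training finds these networks. The lower bounds use $R_k\succeq0$, which FacNet training does not enforce, and they do not apply to unconstrained LISTA. We leave open the critical case $\kappa=\kappa_*$, and whether polynomial depth suffices just above it.

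## A Null-Space Networks

A *null-space network* is a recursion
$$u_{k+1}=Q_k^{\mathsf T}h_{\theta_k}(Q_ku_k+W_ky),\qquad u_0=0,$$
where the rows of $Q_k$ form an orthonormal basis of $N$. The thresholds $\theta_k\in[0,\infty)^p$ and the weights $W_k\in\mathbb R^{p\times m}$ are arbitrary. Admissible networks can simulate such a recursion layer by layer.

**Lemma A.1.** *Consider a null-space network of depth $K\ge1$ with $\|W_k\|\le\bar w$, where $\bar w\ge1$. Let $\beta\in(0,1)$, $\Gamma=\bar w\beta^{-K}$ and $\ell=\lambda\sqrt m/\mu$. Assume that $\rho:=50K^3\Gamma^3\sqrt\ell\le1$. Then some admissible network of depth $K+1$ satisfies, whenever $\|y\|\le2$,*
$$\|z_{K+1}-y-u_K\|\le\rho,\qquad\|x-Dz_{K+1}\|^2\le2\lambda\sqrt m\,\ell .$$
*Its residuals satisfy $\|R_k\|\le\frac{\beta+\rho}{1-\beta}\|B\|$.*

*Proof.* Write $B=V^{\mathsf T}\Sigma V$, where $V$ has $n$ orthonormal rows and $\Sigma\succeq\mu I$ is diagonal. Put $\alpha=1-\beta$ and $\zeta=\Gamma\sqrt\ell$. For layer $k<K$, dropping the index on matrices, define
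$$T'=\frac{\operatorname{diag}\theta}{\lambda}+\frac{I}{\mu\sqrt\ell},\qquad T=\begin{pmatrix}T'&0\\0&\alpha\Sigma^{-1}\end{pmatrix},\qquad Z=\beta^{-k}T'^{-1}WV^{\mathsf T}\Sigma^{-1}.$$
Then $\|Z\Sigma^t\|\le\zeta\mu^t$ for all $t\le1$, and in particular $\|Z\|<1$. With $X=(I-ZZ^{\mathsf T})^{1/2}$ and $Y=(I-Z^{\mathsf T}Z)^{1/2}$, set
$$\bar A=\begin{pmatrix}Q\\V\end{pmatrix},\qquad A=\begin{pmatrix}X&Z\\-Z^{\mathsf T}&Y\end{pmatrix}\bar A .$$
The matrix $A$ is orthogonal and $\|A-\bar A\|\le2\zeta$. Since $Y-I=-Z^{\mathsf T}(I+X)^{-1}Z$, we also have $\|\Sigma^{-t}Y\Sigma^t-I\|\le\zeta^2$ for $t\in\{1/2,1\}$.

*Admissibility.* We have
$$\|T^{1/2}AD^{\mathsf T}\|^2\le\|T'^{1/2}Z\Sigma^{1/2}\|^2+\alpha\|\Sigma^{-1/2}Y\Sigma^{1/2}\|^2\le\Gamma^2\sqrt\ell+\alpha(1+\zeta^2)^2\le\alpha+4\Gamma^2\sqrt\ell .$$
This is less than $1$, because $4\Gamma^2\sqrt\ell<1/\Gamma\le\beta$. Next, $\bar A^{\mathsf T}S\bar A-B=Q^{\mathsf T}T'^{-1}Q+(\beta/\alpha)B$ and $\|S\|\le\|B\|/\alpha$. Hence $\|R\|\le(\beta+5\zeta)\|B\|/\alpha$, and $5\zeta\le\rho$.

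*One layer.* For a state $z$, put $v=y-(I-P)z$. Then
$$TAD^{\mathsf T}(x-Dz)=\begin{pmatrix}\beta^{-k}Wv\\ \alpha\Sigma^{-1}Y\Sigma Vv\end{pmatrix}.$$
Compare layer (2) with the ideal layer
$$z\mapsto\bar A^{\mathsf T}h_{(\theta,0)}\left(\bar Az+\begin{pmatrix}\beta^{-k}Wv\\ \alpha Vv\end{pmatrix}\right),$$
which sends $Pz$ to $Q^{\mathsf T}h_\theta(Qz+\beta^{-k}Wv)$ and $v$ to $\beta v$. The threshold vectors differ by at most $\sqrt\ell$ in norm, and the arguments by at most $2\zeta\|z\|+\zeta^2\|v\|$. Soft thresholding is 1-Lipschitz in each. Changing the outer matrix costs at most $2\zeta(\|z\|+2\Gamma\|v\|)$. The outputs therefore differ by at most
$$\zeta\,(4\|z\|+5\Gamma\|v\|+1).\tag{6}$$

*Accumulation.* Put $\sigma=40K\Gamma\zeta$. We claim that for $k\le K$,
$$\|v_k-\beta^ky\|\le k\sigma,\qquad\|Pz_k-u_k\|\le\Gamma k^2\sigma .$$
Both bounds hold for $k=0$, and both are at most $0.8\rho$. If they hold at step $k$, then $\|v_k\|\le3$ and $\|y-v_k\|\le3$. As $\|u_k\|\le2K\bar w$, we get $\|z_k\|\le6K\Gamma$, so (6) is at most $\sigma$. The next errors are then at most $(k+1)\sigma$ and $\Gamma k^2\sigma+\Gamma k\sigma+\sigma$, which proves the claim.

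*Last layer.* Take $A=\bar A$ and $T=\operatorname{diag}\big(I/(\mu\sqrt\ell),\,\alpha'\Sigma^{-1}\big)$ with $\alpha\le\alpha'<1$. This layer is admissible, obeys the residual bound, and moves $Pz$ by at most $\sqrt\ell$. It gives
$$Vv_{K+1}=(1-\alpha')Vv_K+\alpha'\lambda\Sigma^{-1}\xi,\qquad\xi\in[-1,1]^n.$$
For $\alpha'$ close to $1$, we obtain $\|v_{K+1}\|\le2\ell$ and $\|x-Dz_{K+1}\|^2=\|Dv_{K+1}\|^2\le2\lambda^2m/\mu$. The total error is at most $0.8\rho+3\sqrt\ell\le\rho$. ∎

Near the threshold we use one active row per layer. The next lemma, based on the classical Helmert basis, supplies the other rows.

**Lemma A.2.** *Every unit vector $a$ is a row of an orthogonal matrix $A$ with $\kappa(A)=\|a\|_1$.*

*Proof.* After a signed permutation, the entries of $a$ are nonnegative and nonincreasing. Let $b_j$ be the normalized truncation of $a$ to its first $j$ entries, and let $k_j=\|b_j\|_1\in[1,\sqrt j]$. Then $b_{j+1}=\cos\varphi\,b_j+\sin\varphi\,e_{j+1}$ with $0\le\tan\varphi\le j^{-1/2}\le1/k_j$. Put $c_{j+1}=\sin\varphi\,b_j-\cos\varphi\,e_{j+1}$. The vectors $a=b_m,c_2,\dots,c_m$ are orthonormal, and
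$$k_{j+1}-\|c_{j+1}\|_1=(\cos\varphi-\sin\varphi)(k_j-1)\ge0,\qquad k_{j+1}-k_j=\sin\varphi\,\big(1-k_j\tan\tfrac\varphi2\big)\ge0.\ \ ∎$$

Fix $\kappa>\kappa_*$ and let $U=\{a\in N:\|a\|=1,\ \|a\|_1<\kappa\}$. This set is nonempty and open in the unit sphere of $N$, so it contains a basis of $N$. A *neuron* $(a,\theta,g)\in U\times[0,\infty)\times\mathbb R^n$ is the map
$$u\mapsto u+a\,\big[h_\theta(a^{\mathsf T}u+g^{\mathsf T}x)-a^{\mathsf T}u\big],\qquad u\in N.$$

**Lemma A.3.** *Let $u(x)$ be the result of applying $K$ neurons in sequence to $0$. For small $\lambda$ there are admissible networks of depth $K+n+1$ and distortion at most $\kappa$ whose outputs $z$ satisfy $z\to y+u(x)$ and $x-Dz=O(\lambda)$ as $\lambda\to0$, uniformly for bounded $x$.*

*Proof.* Each layer has one active row $a$ with step $t$. The other rows come from Lemma A.2 and have step $\lambda^2$. By (3), the layer is admissible if $t\|Da\|^2+\lambda^2\|B\|<1$. On bounded sets it acts as
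$$z\mapsto z+a\big[h_{\lambda t}\big(a^{\mathsf T}z+t(Da)^{\mathsf T}(x-Dz)\big)-a^{\mathsf T}z\big]+O(\lambda^2).$$

For a neuron $(a,\theta,g)$, take $t=\theta/\lambda+\lambda^{-1/2}$, and let the active row $\tilde a$ be the normalization of $a+D^\dagger g/t$. As $\lambda\to0$,
$$\tilde a\to a,\qquad\lambda t\to\theta,\qquad tD\tilde a\to g,\qquad t\|D\tilde a\|^2\to0.$$
So the layer is eventually admissible and of distortion less than $\kappa$. It converges locally uniformly to a continuous map that agrees with the neuron on $N$. Since neurons preserve $N$, compositions of these layers converge to the corresponding compositions of neurons.

It remains to fit the input. Fix $v\in U$, and take $\eta>0$ so small that the normalizations $b_j$ of $v+\eta D^\dagger e_j$, $j\le n$, have $\ell_1$ norm less than $\kappa$. The layer with active row $b_j$ and step $(1-\lambda)/\|Db_j\|^2$ is admissible for small $\lambda$, and acts as
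$$z\mapsto z+(D^\dagger e_j+v/\eta)\,(x-Dz)_j+O(\lambda).$$
Up to $O(\lambda)$, it cancels the $j$th entry of the residual and preserves the others. These $n$ layers leave a residual $O(\lambda)$, and in the limit they add $y+v\,\mathbf 1^{\mathsf T}x/\eta$ to the state. Inserting the neuron $(v,0,-\mathbf 1/\eta)$ before them cancels the second term. ∎

## B Proofs

### B.1 Proof of Theorem 2.2

*Part 1.* ISTA with $A=I$ and $S=2\|B\|I$ is admissible. By Beck & Teboulle (2009, Theorem 3.1), it satisfies
$$F(z_K)-F(z^*)\le\|B\|\,\|z^*\|^2/K.\tag{7}$$
Since $\|z^*\|\le\phi(x)$ is bounded, depth $O(1/\lambda)$ suffices.

Conversely, suppose accuracy $\varepsilon$ is reached along a sequence $\lambda_j\to0$ with $K_j\lambda_j\to0$. By (5), the outputs satisfy $\mathbb E\|z\|_1\le\mathbb E\phi+\varepsilon$ and $\mathbb E\|x-Dz\|^2\to0$. By Proposition 2.1, $z=L_jx+o(1)$ uniformly. The map $L\mapsto\mathbb E\|Lx\|_1$ is a norm, so $(L_j)$ has a limit point $L$. Then $DL=I$ and $\mathbb E\|Lx\|_1\le\mathbb E\phi+\varepsilon$, contradicting $\varepsilon<\varepsilon_{\rm lin}$.

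*Part 2.* By Lemma A.3 and (5), it suffices to find $2^{O(nm)}$ neurons with $\mathbb E\|y+u(x)\|_1<\mathbb E\phi+\varepsilon$. We work cell by cell, in the spirit of Lin & Jegelka (2018). Our neurons require a different construction, since they have no bias, are nonexpansive in $u$, and have directions restricted to $U$.

*Step 1: cells.* Let $L_1,\dots,L_q$, with $q\le2^m$, be the right inverses of $D$ supported on $n$ independent atoms. Basis pursuit has a basic optimal solution, so $\phi(x)=\min_i\|L_ix\|_1$. Choose matrices $\tilde L_i$ with $\|(\tilde L_i-L_i)x\|_1\le\varepsilon/4$ on the support of $x$. Denote by $g_1^{\mathsf T}x,\dots,g_J^{\mathsf T}x$, with $J\le16^m$, the linear forms
$$\sigma^{\mathsf T}\tilde L_ix-\sigma'^{\mathsf T}\tilde L_{i'}x,\qquad\sigma,\sigma'\in\{\pm1\}^m,\quad(i,\sigma)\ne(i',\sigma').$$
For fixed $x\ne0$, they are all nonzero for Lebesgue-almost every choice of the $\tilde L_i$. By Fubini's theorem we may assume that, almost surely, either $x=0$ or none of them vanishes.

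Let $\omega(x)\in\{\pm1\}^J$ be their sign vector. A *cell* is a nonempty set $\{x:\omega(x)=\pm\omega_0\}$. The usual count for hyperplane arrangements gives at most $(J+1)^n$ cells. Since $\|z\|_1=\max_\sigma\sigma^{\mathsf T}z$, the index $i(x)$ minimizing $\|\tilde L_ix\|_1$ is determined by $\omega(x)$. It is also even in $x$, hence constant on cells. Moreover, $\|L_{i(x)}x\|_1\le\phi(x)+\varepsilon/2$. Our target is $u(x)=(L_{i(x)}-D^\dagger)x\in N$.

*Step 2: adding signs.* Neurons with a given direction $a$ change only the coordinate $\zeta=a^{\mathsf T}u$. Put $\operatorname{clip}_\theta=\mathrm{id}-h_\theta$. The neurons $(a,\theta,g)$ and $(a,0,-g)$ compose to the *clip*
$$\zeta\mapsto\zeta-\operatorname{clip}_\theta(\zeta+g^{\mathsf T}x).$$
With $g=\mp\Gamma g_l$, this adds exactly $\pm\theta\omega_l(x)$ once $\Gamma|g_l^{\mathsf T}x|\ge\theta+|\zeta|$. We first design an ideal computation in which these additions are exact. Then $J$ clips add any function $b(x)=c^{\mathsf T}\omega(x)$, $c\in\mathbb R^J$. Adding $b$, clipping and subtracting $b$ takes $2J+1$ clips and performs
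$$\mathcal C_b:\ \zeta\mapsto\zeta-\operatorname{clip}_\theta\big(\zeta+g^{\mathsf T}x+b(x)\big).$$

*Step 3: editing one cell.* Fix a cell and a vector $g$. Choose $\theta>0$ such that the current state satisfies $|\zeta+g^{\mathsf T}x|\le\theta$ on the support. Choose $c$ orthogonal to $\omega_0$ but to no sign vector other than $\pm\omega_0$; a generic vector of $\omega_0^\perp$ will do. Scale $c$ so that $|b|\ge3\theta$ on all other cells.

Apply $\mathcal C_b$ and then $\mathcal C_{-b}$. On the chosen cell $b=0$, and the result is $\zeta=-g^{\mathsf T}x$. On every other cell, the first map subtracts $\theta\operatorname{sign}b$ and the second adds it back.

Thus, if $u$ is linear on the cell, we can add $a$ times any linear form there without changing the other cells. Starting from $u=0$, let $a$ run through a basis of $N$ contained in $U$, and treat the cells in turn. This produces the target with at most $2p(2J+1)(J+1)^n=2^{O(nm)}$ clips.

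*Step 4: finite gain.* None of the thresholds depends on $\Gamma$. For almost every $x\ne0$, the actual computation equals the ideal one once $\Gamma$ is large. For $x=0$ its output is $0$. For every $x$ and $\Gamma$, its norm is at most the sum of the thresholds. By dominated convergence, $\mathbb E\|y+u(x)\|_1<\mathbb E\phi+\varepsilon$ for some finite $\Gamma$. ∎

### B.2 Proof of Theorem 2.3

Let $\Pi$ be the orthogonal projection onto $H^\perp$, with $H$ from Proposition 2.1. Then $\mathbb E\|\Pi w\|\ge\mathbb E\|\Pi w\|^2/r\ge r(p-2b)/m$, so
$$\mathbb E\|w-z_K\|\ge\frac{r(p-2b)}m-\frac{2K\lambda\sqrt m}{\mu_\kappa}.$$
On the other hand, (4) and the arithmetic-geometric mean inequality give
$$\|w-z_K\|\le\frac{r\sqrt s+\|z_K\|_1}{\kappa}+\frac{\|x-Dz_K\|^2}{2\lambda\kappa}+\frac{\lambda\kappa}{2\mu_\kappa}=\frac{F(z_K)}{\lambda\kappa}+\frac{r\sqrt s}\kappa+\frac{\lambda\kappa}{2\mu_\kappa}.$$
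Combine the two bounds, using $F(z^*)\le F(w)\le\lambda r\sqrt s$ and $\kappa\le\sqrt m$. ∎

### B.3 Proof of Theorem 2.4

Scaling $x$ and $\lambda$ together, assume $r=1$. Put $\ell=\lambda\sqrt m/\mu$ and $\eta=\varepsilon/20$. The depth bound for $\ell>\ell_0$ follows from (7). For the other claims we may assume $\ell\le\eta$.

We run an incremental proximal method (Bertsekas, 2011) inside $N$. Pavings and triangular truncation are used much as in the analysis of Kaczmarz methods (Needell & Tropp, 2014; Oswald & Zhou, 2015).

Let $u^*=Pz^*$, so $\|u^*\|\le1$. Optimality gives $\|B(y-z^*)\|\le\lambda\sqrt m$, hence $\|y+u^*-z^*\|\le\ell$. Therefore $\|y\|\le2$ and
$$\|y+u^*\|_1-\eta\sqrt m\le F(z^*)/\lambda\le\|y+u\|_1\qquad\text{for all }u\in N.\tag{8}$$

*Step 1: splitting the $\ell_1$ norm.* We use the paving theorem of Marcus et al. (2015), in the form given by Ravichandran & Srivastava (2017, Theorem 1, applied to $\pm X$). If $X$ is symmetric with zero diagonal and $\|X\|\le1$, and $0<\delta<1$, then the indices can be partitioned into at most $36/\delta^2$ sets $E$ with $\|X_{EE}\|\le\delta$.

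Let $\Lambda$ be the diagonal part of $P$, and apply this to $X=P-\Lambda$ with $\delta=\eta\nu$. We obtain sets $E_1,\dots,E_J$ with $J\le36(\eta\nu)^{-2}$. Write $P_j,\Lambda_j$ for the corresponding diagonal blocks, so that $P_j\succeq(\nu/2)I$. The difference $\Delta=\Lambda_j^{1/2}-P_j^{1/2}$ solves the Sylvester equation $\Lambda_j^{1/2}\Delta+\Delta P_j^{1/2}=\Lambda_j-P_j$. Hence $\|\Delta\|\le\eta\sqrt\nu$ and $\|\Lambda_j^{1/2}P_j^{-1/2}-I\|\le2\eta$.

The rows $q_i$, $i\in E_j$, of $P_j^{-1/2}P_{E_j,\cdot}$ are orthonormal vectors of $N$. Let $G$ be the $m\times m$ matrix with rows $\sqrt{P_{ii}}\,q_i$, and let $G_j$ be its block of rows in $E_j$. Then $\|G-P\|\le2\eta$ and $\|G\|\le2$. Put
$$f_j(u)=\|y_{E_j}+G_ju\|_1=\sum_{i\in E_j}\sqrt{P_{ii}}\,\Big|q_i^{\mathsf T}u+\frac{y_i}{\sqrt{P_{ii}}}\Big|,\qquad f=\sum_jf_j .$$
For $u\in N$,
$$\big|f(u)-\|y+u\|_1\big|\le2\eta\sqrt m\,\|u\|.\tag{9}$$

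The proximal map of $\tau f_j$ shifts each coordinate $q_i^{\mathsf T}u$, $i\in E_j$, by $y_i/\sqrt{P_{ii}}$, thresholds it at $\tau\sqrt{P_{ii}}$, and shifts it back. Complete these $q_i$ to an orthonormal basis of $N$, with zero weights and thresholds on the added vectors. The proximal map then consists of two null-space layers with $\|W\|\le\nu^{-1/2}$.

*Step 2: one pass.* Starting from $v_0=u$, let
$$v_j=\operatorname{prox}_{\tau f_j}(v_{j-1})=v_{j-1}-\tau G_j^{\mathsf T}\xi_j,\qquad\|\xi_j\|_\infty\le1,$$
and put $u^+=v_J$. For every $v\in N$, the proximal inequality gives
$$\|v_j-v\|^2\le\|v_{j-1}-v\|^2-2\tau\big(f_j(v_j)-f_j(v)\big).$$
Let $\mathcal T$ be the block lower triangular part of $GG^{\mathsf T}$, including the diagonal blocks. Then
$$\sum_j|f_j(v_j)-f_j(u)|\le\sum_j\|G_j(v_j-u)\|_1=\tau\|\mathcal T\xi\|_1\le\tau m\|\mathcal T\|.$$
Repeated bisection of $\{1,\dots,J\}$ writes $\mathcal T$ as a sum of $1+\lceil\log_2J\rceil$ matrices. Each consists of submatrices of $GG^{\mathsf T}$ on disjoint rows and columns, and so has norm at most $4$. Thus $\|\mathcal T\|\le c_J:=4(2+\log_2J)$, and
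$$\|u^+-v\|^2\le\|u-v\|^2-2\tau\big(f(u)-f(v)\big)+2c_J\tau^2m .\tag{10}$$

*Step 3: the last iterate.* Let $u_1=0$ and $u_{k+1}=u_k^+$. Take the least integer $M$ with $M\ge2c_J(2+\ln M)/\eta^2$, and set $\tau=1/(\eta M\sqrt m)$. Following Shamir & Zhang (2013), let $\bar f_l$ be the average of the last $l$ values among $f(u_1),\dots,f(u_M)$.

Summing (10) over $1\le k\le M$ with $v=u^*$ gives $\bar f_M\le f(u^*)+1/(2\tau M)+c_J\tau m$. Summing over $M-l\le k\le M$ with $v=u_{M-l}$ gives $\bar f_{l+1}-f(u_{M-l})\le c_J\tau m$, that is, $\bar f_l\le\bar f_{l+1}+c_J\tau m/l$. Hence
$$f(u_M)\le f(u^*)+\frac1{2\tau M}+c_J\tau m(2+\ln M)\le f(u^*)+\eta\sqrt m .\tag{11}$$

Let $d=\max_{k\le M}\|u_k-u^*\|$. By (8) and (9), $f(u_k)-f(u^*)\ge-\eta\sqrt m(2d+5)$. Summing (10) with $v=u^*$ then yields $d^2\le1+2(2d+5)+1$. So $d\le6$ and $\|u_M\|\le7$. Combining (8), (9) and (11),
$$\|y+u_M\|_1\le F(z^*)/\lambda+18\eta\sqrt m .$$

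*Step 4: simulation.* The vector $u_M$ is computed by a null-space network of depth $K=2J(M-1)$, and $K+1\le K_1$ for a suitable $C$. If Lemma A.1 applies with $\rho\le\eta$, its output satisfies
$$F(z_{K+1})\le\lambda\sqrt m\,\ell+\lambda\|y+u_M\|_1+\lambda\sqrt m\,\rho\le F(z^*)+20\eta\lambda\sqrt m .$$
With $\beta=K/(K+1)$ we have $\Gamma\le e\nu^{-1/2}$, so $\ell\le\ell_0$ ensures $\rho\le\eta$ for a suitable $c$. For the last claim, take $\beta=\gamma/4$ and choose $\ell_1$ so that $\rho\le\min(\eta,\gamma/4)$. ∎

### B.4 Proofs of the Corollaries

*Corollary 3.1.* Write $D=n^{-1/2}G\Delta$, where $G$ is standard Gaussian and $\Delta$ is diagonal. With probability tending to one, the diagonal entries of $\Delta$ lie in $[1/2,2]$.

The singular values of $G$ lie within $\sqrt n+t$ of $\sqrt m$ with probability at least $1-2e^{-t^2/2}$ (Davidson & Szarek, 2001). Take $t$ to be a small multiple of $\sqrt m$, and apply this also to $G$ with each column removed. A union bound gives $\|B\|\le C$ and $\mu\ge c$, and shows that each atom is a combination of the others with coefficient norm at most $C$. Thus for each $i$ some $v\in N$ has $v_i=1$ and $\|v\|^2\le1+C^2$. This gives $\nu\ge1/(1+C^2)$.

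For a closed subset $\mathcal S$ of the unit sphere and a standard Gaussian vector $g$, the theorem of Gordon (1988) gives
$$\min_{a\in\mathcal S}\|Ga\|\ge\sqrt{n-1}-\mathbb E\sup_{a\in\mathcal S}g^{\mathsf T}a-t$$
with probability at least $1-e^{-t^2/2}$. On $\mathcal S=\{\|a\|=1,\ \|a\|_1\le4\kappa\}$ we have $g^{\mathsf T}a\le4\kappa\tau+\|h_\tau(g)\|$. Choose a large constant $\tau$, and then $\kappa=c_1\sqrt m$ with $c_1$ small, so that the expectation is at most $\sqrt n/2$. Take $t=\sqrt n/4$. Since $\Delta$ changes the ratio of the two norms by a factor of at most $4$, we obtain $\mu_\kappa\ge c_2>0$.

Part 1 now follows from Theorem 2.3 with this $\kappa$, once $c$ is small enough. For Part 2, note that $\|z^*\|_1\le r\sqrt s$ and $\|Dz^*\|\le2\|x\|$. By (4), $\|z^*\|\le Cr$, and Theorem 2.4 applies. ∎

*Corollary 3.2.* Here $B=(m/n)(I-P)$ and $P_{ii}=1-n/m$, so Theorem 2.4 gives the first claim.

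The unused frequencies in $(0,m/2)$ have positive density. By the theorem of Szemerédi (1975), they contain a progression $\{f_0+jd:|j|<l\}$ with $d\ge1$ and $l\to\infty$. The vector
$$v_t=\sum_{|j|<l}\Big(1-\frac{|j|}l\Big)\cos\frac{2\pi(f_0+jd)t}m$$
lies in $N$. It is the product of $\cos(2\pi f_0t/m)$ and a Fejér kernel, which is nonnegative with mean $1$ over $t$. Hence $\|v\|_1\le m$. By orthogonality, $\|v\|^2=\frac m2\sum_j(1-|j|/l)^2\ge ml/4$. Therefore $\kappa_*\le2\sqrt{m/l}=o(\sqrt m)$. ∎
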